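\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{remark}
\newtheorem*{remarks}{Remarks}

\newcommand{\CC}{\mathbb{C}}
\DeclareMathOperator{\adj}{adj}

\begin{document}

\title[A short proof of the four-mean theorem]{A short proof of the four-mean theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Let $N\ge4$, and consider two $N$-tuples of non-negative numbers with the same
elementary symmetric functions of degrees $1$, $N-1$ and $N$. The four-mean theorem
of Ransford and Walsh says that the largest entry of one tuple is at most $N-2$ times
the largest entry of the other, and identifies the cases of equality. We give a short
proof of the whole theorem, based on the monotonicity properties of one explicit
function. The proof shows more: the largest entry of one tuple is at most the sum of
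the $N-2$ largest entries of the other. This refinement carries over to the squared
singular values of polynomials in $N\times N$ matrices with super-identical
pseudospectra.
\end{abstract}

\maketitle

\section{Introduction and statement of results}\label{S:intro}

The purpose of this note is to give a short proof of the following theorem of Ransford
and Walsh \cite[Theorem~1.1]{RW}. Its hypotheses are symmetric in the entries of each
tuple, so we list these in decreasing order from the outset.

\begin{theorem}\label{T:4mean}
Let $N\ge4$. Suppose that $x_1\ge\dots\ge x_N\ge0$ and $y_1\ge\dots\ge y_N\ge0$ satisfy
\begin{align}
x_1+\dots+x_N&=y_1+\dots+y_N,\label{E:am}\\
x_1\cdots x_N&=y_1\cdots y_N,\label{E:gm}\\
\sum_{k=1}^N\prod_{j\ne k}x_j&=\sum_{k=1}^N\prod_{j\ne k}y_j.\label{E:hm}
\end{align}
Then $x_1\le(N-2)y_1$. The two sides are equal exactly when, for some $c\ge0$,
\begin{equation}\label{E:extremal}
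(x_1,\dots,x_N)=c(N-2,0,\dots,0)
\quad\text{and}\quad
(y_1,\dots,y_N)=c(1,\dots,1,0,0).
\end{equation}
\end{theorem}

We obtain it from a stronger inequality.

\begin{theorem}\label{T:sum}
Under the hypotheses of Theorem~\ref{T:4mean},
\begin{equation}\label{E:sum}
x_1\le y_1+\dots+y_{N-2},
\end{equation}
and the inequality is strict if $y_{N-1}>0$.
\end{theorem}

The name `four-mean theorem' comes from the following special case
\cite[Corollary~1.2]{RW}.

\begin{corollary}\label{C:4mean}
Let $N\ge4$. If $x_1\ge\dots\ge x_N>0$ and $y_1\ge\dots\ge y_N>0$ have the same
arithmetic mean, the same geometric mean and the same harmonic mean, then
$x_1<(N-2)y_1$ and $x_N<(N-2)y_N$.
\end{corollary}

\begin{proof}
For positive tuples, equality of the three means amounts to
\eqref{E:am}--\eqref{E:hm}, and \eqref{E:extremal} cannot occur. This gives the first
inequality. The hypotheses are preserved on taking reciprocals, so also
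$1/y_N<(N-2)/x_N$.
\end{proof}

\begin{remarks}
(i) The only earlier proof of Theorem~\ref{T:4mean} known to us is the original one in
\cite{RW}. It maximizes $x_1$ over a compact set and uses Lagrange multipliers twice,
first for an auxiliary three-mean theorem and then for the theorem itself. The positive
critical configurations are excluded by a case analysis and two applications of
Descartes' rule of signs. None of these steps is needed here.

(ii) Our proof uses one linear combination $f$ of $t$, $\log t$ and $1/t$, chosen so
that, if the desired strict inequality fails, then $f(x_j)\ge f(y_j)$ term by term.
Combinations of these functions already appear in the Lagrangian of \cite{RW}. Choosing
a combination to match a given pattern of signs is a classical device in the theory of
Chebyshev systems, see \cite{KN63,KS66}, and related sign-change arguments for equal
sums of powers are found in \cite{St71}. What we add is the observation that
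\eqref{E:am} alone forces a suitable pattern, and that the critical points of $f$ can
be placed at $x_N$ and $y_2$. No result from these sources is used in the proof.

(iii) The three-mean theorem \cite[Theorem~2.1]{RW} now becomes a consequence of
Theorem~\ref{T:4mean}. If $N\ge3$ and two decreasing non-negative $N$-tuples satisfy
\eqref{E:am} and \eqref{E:gm}, then appending a zero to each produces $(N+1)$-tuples
satisfying all three conditions. Hence $x_1\le(N-1)y_1$, and the case of equality can
be read off from \eqref{E:extremal}.
\end{remarks}

Theorem~\ref{T:4mean} originated in a question about pseudospectra. Write
$s_1(X)\ge\dots\ge s_N(X)$ for the singular values of a complex $N\times N$ matrix $X$,
so that $s_1(X)$ is the operator norm $\|X\|$. Following Fortier Bourque and Ransford
\cite{FR09}, two such matrices $A,B$ are said to have \emph{super-identical
pseudospectra} when $A-zI$ and $B-zI$ have the same singular values, counted with
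multiplicity, for every $z\in\CC$. Those authors proved that then
$\|p(A)\|\le\sqrt N\|p(B)\|$ for all polynomials $p$. For $N\ge4$, Ransford and Walsh
lowered the constant to $\sqrt{N-2}$, and showed that it cannot be lowered further when
$N=4$ \cite[Theorem~1.3]{RW}. The next result contains their inequality, together with
the refinement supplied by Theorem~\ref{T:sum}.

\begin{theorem}\label{T:pseudo}
Let $N\ge4$, let $A,B$ be complex $N\times N$ matrices with super-identical
pseudospectra, and let $p$ be a polynomial. Then
\begin{equation}\label{E:pseudo}
\|p(A)\|^2\le\sum_{j=1}^{N-2}s_j(p(B))^2.
\end{equation}
Moreover, either $\|p(A)\|<\sqrt{N-2}\,\|p(B)\|$ or $p(A)=p(B)=0$.
\end{theorem}

Section~\ref{S:4mean} contains the complete proofs of Theorems~\ref{T:sum}
and~\ref{T:4mean}. The application to matrices, Theorem~\ref{T:pseudo}, is treated in
Section~\ref{S:pseudo}.

\section{Four-mean theorem}\label{S:4mean}

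\begin{proof}[Proof of Theorem~\ref{T:sum}]
If $y_{N-1}=0$, then \eqref{E:sum} is immediate from \eqref{E:am}. So let $y_{N-1}>0$,
and suppose for a contradiction that $x_1\ge y_1+\dots+y_{N-2}$. Then
$x_1\ge y_1+y_2>y_1$. Also \eqref{E:am} gives $x_2+x_3\le y_{N-1}+y_N$, whence
$x_3\le y_{N-1}$. Setting $a:=x_N$ and $b:=y_2$, we therefore have
\begin{equation}\label{E:middle}
a\le x_j\le y_j\le b\qquad(3\le j\le N-1).
\end{equation}
In particular $a\le b$. For $t>0$, define
\[
f(t):=t-(a+b)\log t-\frac{ab}{t},
\qquad\text{so that}\qquad
f'(t)=\frac{(t-a)(t-b)}{t^2}.
\]

If $a>0$, put $n:=N$. All the entries are then positive by \eqref{E:gm}, and dividing
\eqref{E:hm} by \eqref{E:gm} gives $\sum_j1/x_j=\sum_j1/y_j$. If $a=0$, put $n:=N-1$.
Then $y_N=0$ by \eqref{E:gm}, condition \eqref{E:hm} reads
$x_1\cdots x_n=y_1\cdots y_n>0$, and $f$ has no term in $1/t$. In both cases
$x_j,y_j>0$ for $j\le n$, and the hypotheses give
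\begin{equation}\label{E:balance}
\sum_{j=1}^n f(x_j)=\sum_{j=1}^n f(y_j).
\end{equation}

On the other hand, $f$ increases for $t\le a$, decreases for $a\le t\le b$, and
increases strictly for $t\ge b$. Consequently:
\begin{itemize}
\item $f(x_1)>f(y_1)$, because $x_1>y_1\ge b$;
\item $f(x_2)\ge f(y_2)$, because $x_2\ge a$, and $y_2=b$ minimizes $f(t)$ for $t\ge a$;
\item $f(x_j)\ge f(y_j)$ for $3\le j\le N-1$, by \eqref{E:middle};
\item $f(x_N)\ge f(y_N)$ if $n=N$, because $y_N\le b$, and $x_N=a$ maximizes $f(t)$ for
$t\le b$.
\end{itemize}
Adding these inequalities contradicts \eqref{E:balance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:4mean}]
By Theorem~\ref{T:sum},
\[
x_1\le y_1+\dots+y_{N-2}\le(N-2)y_1.
\]
If $x_1=(N-2)y_1$, then both inequalities are equalities. The first forces
$y_{N-1}=y_N=0$, and hence $x_2=\dots=x_N=0$ by \eqref{E:am}. The second forces
$y_1=\dots=y_{N-2}$. Thus \eqref{E:extremal} holds with $c=y_1$. Conversely, the tuples
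\eqref{E:extremal} satisfy \eqref{E:am}--\eqref{E:hm} and give equality.
\end{proof}

\section{Super-identical pseudospectra}\label{S:pseudo}

We use two published facts about complex $N\times N$ matrices $A,B$ with
super-identical pseudospectra. The first, due to Armentia, Gracia and Velasco
\cite{AGV12}, is that $A$ and $B$ are similar. The second, from
\cite[pp.~516--517]{FR09}, is that
\begin{equation}\label{E:HS}
\sum_{j=1}^N s_j(r(A))^2=\sum_{j=1}^N s_j(r(B))^2
\quad\text{for every polynomial }r.
\end{equation}
The deduction below follows \cite[Section~4]{RW}, with the adjugate taking the place of
the inverse.

\begin{proof}[Proof of Theorem~\ref{T:pseudo}]
Put $X:=p(A)$ and $Y:=p(B)$, and let $x_j:=s_j(X)^2$ and $y_j:=s_j(Y)^2$. Taking $r=p$
in \eqref{E:HS} gives \eqref{E:am}. As $X$ and $Y$ are similar,
$|\det X|^2=|\det Y|^2$, which is \eqref{E:gm}.

Let $\chi(t):=\det(X-tI)=\det(Y-tI)$, and let $q$ be the polynomial
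$(\chi(0)-\chi(t))/t$. The Cayley--Hamilton formula for the adjugate gives
$\adj X=q(X)$ and $\adj Y=q(Y)$. By the singular value decomposition, the singular
values of $\adj X$ are the $N$ products $\prod_{j\ne k}s_j(X)$, and likewise for $Y$.
Taking $r=q\circ p$ in \eqref{E:HS} therefore gives \eqref{E:hm}.

Theorem~\ref{T:sum} now yields \eqref{E:pseudo}. By Theorem~\ref{T:4mean}, we have
$\|X\|<\sqrt{N-2}\,\|Y\|$ unless \eqref{E:extremal} holds. If it holds with $c>0$, then
$X$ has rank $1$ and $Y$ has rank $N-2\ge2$, which is impossible for similar matrices.
If it holds with $c=0$, then $X=Y=0$.
\end{proof}

\end{document}
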